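# CONSISTENT ONE-DIRECTION ENVELOPE ALGORITHMS

Claude

*Autonomous unpublished manuscript*

*Abstract:* The 1D envelope algorithm and its coordinate descent implementation are stated in the literature to be $\sqrt n$-consistent whenever their inputs are. We show that this fails for a $3\times3$ Wishart model. We give a necessary and sufficient condition for consistency and prove that it holds at almost all parameter values. Replacing one matrix by a Schur complement gives an algorithm that is $\sqrt n$-consistent at every parameter value and needs only local optimization. We then show that the envelope objective function has no spurious minima under exchanges of one direction. The resulting algorithm works from any starting value and has a finite-sample guarantee in which errors do not accumulate over the directions. Finally, we settle the conjecture of Cook and Zhang (2018) on envelope component screening: it preserves $\sqrt n$-consistency in general if and only if its cutoff is $O(n^{-1})$.

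*Key words and phrases:* Envelope models, exchange algorithm, Schur complement, screening.

## 1. Introduction

Envelopes were proposed by Cook, Li and Chiaromonte (2010) to remove immaterial variation from multivariate linear regression. Their estimation usually rests on a non-convex objective function over a Grassmannian. Its global minimizer, the full Grassmannian (FG) estimator, is $\sqrt n$-consistent, but an iterative solver may miss it. Cook and Zhang (2016) therefore proposed the 1D algorithm, which finds one direction at a time. Cook and Zhang (2018) accelerated it by envelope coordinate descent (ECD) and envelope component screening (ECS). Their Theorem 1 and Corollary 2 state that the 1D and ECD algorithms are $\sqrt n$-consistent, and they conjectured the same for ECS.

Other algorithms come with other guarantees. Cook, Helland and Su (2013) showed that partial least squares yields a $\sqrt n$-consistent envelope estimator, typically less accurate than the likelihood-based one. Cook, Forzani and Su (2016) combined eigenvector starting values with a row-wise iteration. The non-iterative method of Zhang, Deng and Mai (2023) has finite-sample bounds that depend on gaps between eigenvalues. Zhang and Mai (2018) and Eck (2020) built dimension selection and model averaging on the 1D algorithm.

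In this paper we correct and strengthen the consistency theorem. We determine exactly when the 1D algorithm is $\sqrt n$-consistent (Theorem 1). We give a modification that always is, even when its steps are solved only locally and approximately (Theorem 2). We show that exchanging directions gives an explicit error bound from any start (Theorem 3), and we settle the screening conjecture (Theorem 4).

Several of our tools are borrowed. Schur complement deflation was studied for sparse principal components by Mackey (2009). Exchange and forward-backward moves are familiar from optimal design (Fedorov (1972)) and variable selection (Zhang (2011)). Our perturbation arguments follow the pattern of Davis and Kahan (1970).

Section 2 reviews the existing algorithms, Section 3 states the results, and Section 4 gives the counterexample. All proofs are in the Supplementary Materials at the end.

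For a semi-orthogonal $H\in\mathbb R^{p\times k}$, let $(H,H_0)$ be orthogonal, $P_H=HH^T$ and $Q_H=I-P_H$. We allow $k=0$. For $K>0$, write
$$K_{|H}=K-KH(H^TKH)^{-1}H^TK .$$
The spectral and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$. Inequalities between symmetric matrices are in the semidefinite order.

## 2. A Brief Review of Envelope Algorithms

### 2.1. Envelopes and the objective function

Let $M>0$ and $U\ge0$ be $p\times p$. The envelope $\mathcal E=\mathcal E_M(U)$ is the smallest $M$-invariant subspace containing $\mathrm{span}(U)$. We assume that its dimension $u$ is known and that $0<u<p$. If $\Gamma$ is a semi-orthogonal basis of $\mathcal E$, then
$$M=\Gamma\Omega\Gamma^T+\Gamma_0\Omega_0\Gamma_0^T,\qquad U=\Gamma\Phi\Gamma^T .$$
Put $S=M+U$ and $N=S^{-1}$. For semi-orthogonal $G$, define
$$F(G)=\log|G^TMG|+\log|G^TNG| ,$$
with $F=0$ when $G$ has no columns. Among $u$-dimensional subspaces, $\mathcal E$ is the unique minimizer of $F$ (Cook and Zhang (2016)).

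The inputs of an algorithm are estimators $\widehat M>0$ and $\widehat U\ge0$, which define $\widehat S$, $\widehat N$ and $F_n$. We write
$$\eta=\|\widehat M-M\|+\|\widehat U-U\|,\qquad \mathrm{err}(G)=\|P_G-P_\Gamma\|_F .$$
When $G$ has $u$ columns, $\mathrm{err}(G)=\sqrt2\,\|\Gamma_0^TG\|_F$.

**Definition 1.** *An algorithm is $\sqrt n$-consistent at $(M,U)$ if its output has error $O_p(n^{-1/2})$ for every sequence of inputs with $\eta=O_p(n^{-1/2})$, however ties are resolved.*

### 2.2. The 1D algorithm

Given $H=(g_1,\dots,g_k)$, let $M_k=H_0^TMH_0$ and $U_k=H_0^TUH_0$. The 1D algorithm sets $g_{k+1}=H_0w$, where the unit vector $w$ minimizes
$$\phi_k(w)=\log(w^TM_kw)+\log\{w^T(M_k+U_k)^{-1}w\}.$$
We call any sequence $g_1,\dots,g_u$ obtained in this way a *run*. The sample version uses $\widehat M$ and $\widehat U$. ECD is a descent method for the individual steps.

### 2.3. The ECS algorithm

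ECS scores the eigenvectors $v_i$ of $\widehat M$ by $f_i=F_n(v_i)\le0$ and discards them in decreasing order of score. The data-driven rule discards as many as possible subject to
$$F_n(A_0)\ge-\tau\qquad\text{or, in the faster version,}\qquad \sum_{v_i\in A_0}f_i\ge-\tau, \tag{2.1}$$
where $A_0$ holds the discarded vectors. The remaining vectors form $A\in\mathbb R^{p\times d}$. An envelope algorithm is then applied to $(A^T\widehat MA,A^T\widehat UA)$, and its output is multiplied by $A$. Cook and Zhang (2018) recommended $\tau=n^{-1}$. They conjectured that the result is $\sqrt n$-consistent when the final algorithm is.

## 3. Algorithms and Their Consistency

### 3.1. When the 1D algorithm is consistent

**Definition 2.** *The pair $(M,U)$ is regular if $U_k\neq0$ for all $k<u$ in every run on $(M,U)$.*

**Theorem 1.** *(a) The 1D algorithm is $\sqrt n$-consistent at $(M,U)$ if and only if $(M,U)$ is regular.*

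*(b) Regularity depends only on $(\Omega,\Phi)$, and it holds if $\mathrm{rank}(U)=u$. For every $r\ge1$, it holds for Lebesgue-almost all $(\Omega,B)$, where $\Phi=BB^T$ and $B\in\mathbb R^{u\times r}$.*

*(c) Pairs that are not regular exist, even with $p=3$ and distinct eigenvalues of $M$.*

The first $k<u$ directions may contain $\mathrm{span}(U)$ without spanning an invariant subspace. The rest of the envelope is then identified only by $H_0^TMH$, which $\phi_k$ does not use. Exact optimization does not help, so the consistency statement for ECD is affected as well.

### 3.2. The conditional 1D algorithm

For a unit vector $w\perp H$, the determinant formula for block matrices gives
$$\psi_H(w):=F_n(H,w)-F_n(H)=\log(w^T\widehat M_{|H}w)+\log(w^T\widehat N_{|H}w). \tag{3.1}$$
Since $H_0^TK_{|H}H_0=(H_0^TK^{-1}H_0)^{-1}$, this is the sample $\phi_k$ with one change: $H_0^T\widehat MH_0$ is replaced by $(H_0^T\widehat M^{-1}H_0)^{-1}$.

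**Algorithm 1** The conditional 1D algorithm, with tolerance $\zeta$.

For $k=0,\dots,u-1$, let $H=(g_1,\dots,g_k)$ and do the following.

1. Compute orthonormal eigenvectors $v_1,\dots,v_{p-k}$ of $\widehat M_{|H}$ in $\mathrm{span}(H)^\perp$.
2. Take any unit $g_{k+1}\perp H$ with $\psi_H(g_{k+1})\le\min_i\psi_H(v_i)$ at which the gradient of $\psi_H$ on the sphere has norm at most $\zeta$.

**Theorem 2.** *For every $(M,U)$ there are $c,C>0$ such that every output of Algorithm 1 has error at most $C(\eta+\zeta)$ when $\eta+\zeta\le c$. With $\zeta=O(n^{-1/2})$, it is therefore $\sqrt n$-consistent at every pair.*

No global minimum is needed. Step 2 can be carried out by any descent method, such as ECD, started at the best $v_i$ and run until the gradient is small. ECD already computes an eigen-decomposition at each step.

### 3.3. The exchange algorithm

The constant in Theorem 2 comes from an induction over the directions, and we have no useful bound on its growth with $u$. We remove this dependence by allowing earlier directions to be revised.

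Let $G\in\mathbb R^{p\times u}$ be semi-orthogonal, $V=(G^T\widehat MG)^{-1}$ and $W=(G^T\widehat NG)^{-1}$. For a unit $y\in\mathbb R^u$, let $G_y$ be a semi-orthogonal basis of the orthogonal complement of $Gy$ in $\mathrm{span}(G)$. The cost of deleting $Gy$ is
$$F_n(G_y)-F_n(G)=\log(y^TVy)+\log(y^TWy). \tag{3.2}$$
We call $G$ *exchange-stable* if $F_n(G_y,w)\ge F_n(G)$ for all unit $y$ and all unit $w\perp G_y$.

**Algorithm 2** The exchange algorithm, with tolerances $h$ and $\xi$.

Start from any semi-orthogonal $G\in\mathbb R^{p\times u}$ and repeat the following sweep.

1. Minimize (3.2) over $y$ to within $h$. Then minimize $\psi_{G_y}(w)$ to within $h$. This gives one candidate $(G_y,w)$.
2. Find a basis $y_1,\dots,y_u$ of unit vectors that is orthogonal for both $V$ and $W$. For each $y=y_i$, put
$$C_y=(y^TVy)\widehat M_{|G_y}+(y^TWy)\widehat N_{|G_y},$$
and form the candidate $(G_y,w)$ with $w\propto C_y^{+}Gy$, where $C_y^+$ is the Moore–Penrose inverse.
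3. If the best candidate lowers $F_n$ by more than $\xi$, adopt it. Otherwise stop and return $G$.

Step 2 is an inverse-iteration form of the self-consistent field step (see Bai and Lu (2022)). Step 1 reduces to eigenvalue problems by a device from multiplicative programming (Konno and Kuno (1992)).

**Proposition 1.** *Let $\phi(w)=\log(w^TK_1w)+\log(w^TK_2w)$ on the unit sphere, where $K_1$ and $K_2^{-1}$ have eigenvalues in $[l,L]$, $l>0$. Let $\lambda(x)$ be the smallest eigenvalue of $(e^xK_1+e^{-x}K_2)/2$. Then $\min\phi=2\min_x\log\lambda(x)$. Take a grid that has a point within $\sqrt h$ of each point of $[-\log L,-\log l]$. The eigenvector for the smallest $\lambda(x)$ on this grid minimizes $\phi$ to within $h$.*

Let $\widehat\kappa=\lambda_{\max}(\widehat S)/\lambda_{\min}(\widehat M)$, and let $\kappa$ be its population value. A sweep needs $O(u+h^{-1/2}\log\widehat\kappa)$ matrix factorizations of order at most $p$.

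We measure the signal by
$$\gamma=\inf_{H}\ \max_{w\perp H,\ \|w\|=1}\{F(H)-F(H,w)\},$$
where $H$ ranges over all semi-orthogonal matrices with fewer than $u$ columns. These need not lie in or near $\mathcal E$. The next result shows that each of them admits a profitable addition, by an amount that involves neither $p$ nor $u$.

**Proposition 2.** *Let $\delta=\min_{\|y\|=1}[\log(y^T\Omega^{-1}y)+\log\{y^T(\Omega+\Phi)y\}]$. Then*
$$0<\frac{\delta}{64\kappa^2}\le\gamma\le\delta .$$

The number $\delta$ is small when some direction of $\mathcal E$ is nearly an eigenvector of $M$ and is nearly annihilated by $U$. It is an analogue of the distance to uncontrollability (Eising (1984)), and it requires no gap between the spectra of $\Omega$ and $\Omega_0$.

Put $m=\min(u,p-u)$, and let $\varepsilon$ satisfy
$$e^{-\varepsilon}M\le\widehat M\le e^{\varepsilon}M,\qquad e^{-\varepsilon}S\le\widehat S\le e^{\varepsilon}S. \tag{3.3}$$

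**Theorem 3.** *From any start, Algorithm 2 stops within $1+2u\xi^{-1}\log\widehat\kappa$ sweeps. If $\beta:=\gamma-2\varepsilon-2h-\xi>0$, its output satisfies*
$$\mathrm{err}(G)\le\frac{\sqrt{2m}\,\sinh(\varepsilon/2)+\{ue^{\varepsilon}(e^{\xi/2}-1)/2\}^{1/2}}{\sinh(\beta/4)} . \tag{3.4}$$
*With $h=\xi=0$, the same bound holds for every exchange-stable $G$. In particular, $\mathcal E$ is the only exchange-stable subspace of $F$.*

The theorem also covers singular $\widehat M$, as arises when $n<p$. Adding $\varrho I$ to $M$ and $\widehat M$ does not change the envelope. If $\eta\le\varrho/2$, the shifted matrices satisfy (3.3) with $\varepsilon=2\eta/\varrho$, and (3.4) applies with the $\gamma$ of the shifted pair.

**Corollary 1.** *Fix $(M,U)$, and let $\eta=O_p(n^{-1/2})$, $h=1/\log n$ and $\xi=n^{-2}$. With probability tending to one, the FG estimator is the only exchange-stable subspace, and Algorithm 2 stops after $O(\log n)$ sweeps from any start, at distance $O(n^{-1})$ from it.*

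Thus Algorithm 2 shares the limiting distribution of the FG estimator whenever there is one. No other method has a smaller worst-case error to first order.

**Proposition 3.** *Let $0<\varepsilon\le\gamma_0/4$. For any estimator $\widehat P$ there are a pair with envelope dimension $u$ and $\gamma\ge\gamma_0$, and an input satisfying (3.3), such that*
$$\|\widehat P-P_\Gamma\|_F\ge\frac{\sqrt{2m}\,\sinh\varepsilon}{2\sinh(\gamma_0/4)} .$$

For $h=\xi=0$ and $\gamma=\gamma_0$, the ratio of (3.4) to this bound is $1+\tanh(\varepsilon/2)/\tanh(\gamma_0/4-\varepsilon/2)$. It is at most 2, and it tends to 1 as $\varepsilon\to0$.

### 3.4. Consistency of the ECS algorithm

We call an algorithm *equivariant* if its admissible outputs transform accordingly under an orthogonal change of coordinates. The 1D algorithm and Algorithms 1 and 2 are equivariant.

**Theorem 4.** *Use either rule in (2.1), with cutoff $\tau=\tau_n>0$.*

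*(a) Let $\tau_n=O(n^{-1})$. Suppose the final algorithm is equivariant and is $\sqrt n$-consistent at each pair $(\Omega\oplus\Lambda,\Phi\oplus0)$, where $\Lambda$ is a diagonal matrix formed from some of the eigenvalues of $\Omega_0$. Then the ECS estimator is $\sqrt n$-consistent at $(M,U)$.*

*(b) Let $\rho=\lambda_{\max}(\widehat M^{-1}\widehat S)$ and $\varepsilon'=\varepsilon+2\sqrt{\rho\tau}$. If $2\varepsilon'+2h+\xi<\gamma$, then $d\ge u$, and ECS followed by Algorithm 2 satisfies (3.4) with $\varepsilon'$ in place of $\varepsilon$ throughout.*

*(c) If $n\tau_n$ is unbounded, there is a pair at which ECS is not $\sqrt n$-consistent with any final algorithm. At that pair, ECS with the fixed choice $d=u$ can be inconsistent.*

Part (a) applies at every pair to Algorithm 1 with $\zeta=O(n^{-1/2})$ and to Algorithm 2 with the tolerances of Corollary 1. It applies to the 1D algorithm at regular pairs. Repeated eigenvalues are allowed. By (c), the recommended cutoff $n^{-1}$ has the largest order that is always safe.

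## 4. An Example

We use the Wishart sampling scheme of Cook and Zhang (2018, Section 4.1), with
$$M=\begin{pmatrix}2&1&0\\1&2&0\\0&0&4\end{pmatrix},\qquad U=5e_1e_1^T .$$
The eigenvalues of $M$ are 1, 3 and 4, and $\mathcal E=\mathrm{span}(e_1,e_2)$. The first 1D direction is $e_1$. Then $U_1=0$, and $e_2$ and $e_3$ tie at the second step. Sampling noise does not reliably break the tie in favor of $e_2$.

**Proposition 4.** *Let $\widehat M\sim W_3(M/n,n)$ and $\widehat U\sim W_3(U/n,n)$, and let $\widehat G$ be the 1D estimator with $u=2$ and exact minimization. Then*
$$\Pr\{\mathrm{err}(\widehat G)>1\}\to\frac2\pi\arctan\frac{\sqrt{84}}{13}\approx0.39 .$$

The conditional objective has no such tie. With $H=e_1$, its population values are $\log(3/4)$ at $e_2$ and $0$ at $e_3$.

## 5. Discussion

Theorem 1 supports the 1D algorithm at almost every fixed parameter value, and in Section 4 it still recovers $\mathrm{span}(U)$. However, arguments that use $\min\phi_k<0$ for all $k<u$, as in Eck (2020), implicitly assume regularity. The conditional objective has this property at every pair.

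We have taken $u$ as known, and we report no timing comparisons. The optimality in Proposition 3 is over all inputs of a given accuracy, so smaller errors may be attainable under a particular sampling model. We do not know whether the factor $\kappa^2$ in Proposition 2 can be removed.

## Supplementary Materials

### S1. Preliminaries

We have $w^TK_{|H}w=\min_z(w-Hz)^TK(w-Hz)$. Hence $K_{|H}$ has null space $\mathrm{span}(H)$, satisfies $0\le K_{|H}\le K$, and is monotone and homogeneous in $K$. By (3.1) and (3.3), every $H$ with fewer than $u$ columns satisfies
$$\min_w\psi_H(w)\le-\gamma+2\varepsilon. \tag{S1}$$

Let $g=Gy$ and $x=GVy/(y^TVy)$. Then $x-g\in\mathrm{span}(G_y)$ and $G_y^T\widehat Mx=0$. Therefore
$$\widehat M_{|G_y}\,g=\frac{\widehat MGVy}{y^TVy},\qquad g^T\widehat M_{|G_y}\,g=\frac1{y^TVy}. \tag{S2}$$
The same holds for $\widehat N$ and $W$. Together with (3.1), this proves (3.2).

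**Proof of Proposition 1.** For unit $w$,
$$w^T(e^xK_1+e^{-x}K_2)w/2=e^{\phi(w)/2}\cosh(x-x_w),$$
where $x_w=\frac12\log(w^TK_2w/w^TK_1w)\in[-\log L,-\log l]$. Both claims follow from $0\le2\log\cosh t\le t^2$. ∎

### S2. Proofs of Theorems 1 and 2

At each step, both algorithms work with $\log(w^TKw)+\log(w^T\widehat N_{|H}w)$ for unit $w\perp H$. The 1D algorithm uses $K=Q_H\widehat MQ_H$, and Algorithm 1 uses $K=\widehat M_{|H}$. In both cases $K_0:=H_0^TKH_0\le D:=H_0^T\widehat SH_0$. The average of the exponentiated objective over an eigenbasis of $K_0$ is
$$\mathrm{tr}(K_0D^{-1})/(p-k), \tag{S3}$$
which is less than 1 exactly when $K_0\ne D$.

**Lemma 1.** *Fix $(M,U)$ and $c>0$, and let $\eta'\ge\eta$ be small. For a unit $g\perp H$, put $a=g^TKg$ and $b=g^T\widehat N_{|H}g$. Suppose that $\Gamma_0^TH=O(\eta')$, that $ab\le1-c$, and that the gradient on the sphere at $g$ is $O(\eta')$. Then $\Gamma_0^Tg=O(\eta')$. This includes the case $\eta'=0$.*

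*Proof.* Both $\Gamma_0^T\widehat MH$ and $\Gamma_0^T\widehat NH$ are $O(\eta')$. Hence
$$\Gamma_0^TK=\Omega_0\Gamma_0^T+O(\eta'),\qquad \Gamma_0^T\widehat N_{|H}=\Omega_0^{-1}\Gamma_0^T+O(\eta').$$
The gradient is $2(Kg/a+\widehat N_{|H}g/b-2g)$, and $a,b$ are bounded away from zero. Multiplying by $\Gamma_0^T$ gives
$$(\Omega_0/a+\Omega_0^{-1}/b-2I)\,\Gamma_0^Tg=O(\eta').$$
The matrix on the left has eigenvalues at least $2(ab)^{-1/2}-2\ge2(1-c)^{-1/2}-2>0$. ∎

**Proof of Theorem 2.** In the population,
$$D-K_0=H_0^TUH_0+H_0^TMH(H^TMH)^{-1}H^TMH_0 .$$
This vanishes only if $\mathrm{span}(H)$ is $M$-invariant and contains $\mathrm{span}(U)$, which is impossible for $k<u$. By continuity and compactness, there is a $c>0$ such that (S3) is at most $1-c$ for all such $H$ whenever $\eta\le c$. Step 2 then ensures $ab\le1-c$. Apply Lemma 1 successively to $g_1,\dots,g_u$ with $\eta'=\eta+\zeta$. ∎

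**Proof of Theorem 1.** For the population 1D algorithm, $D-K_0=U_k$. As long as $U_k\neq0$, (S3) gives $\min\phi_k<0$. Lemma 1 with $\eta'=0$ then shows inductively that $g_{k+1}\in\mathcal E$.

(a) Suppose that some run first has $U_k=0$ at $k<u$. Then $\mathrm{span}(H)\subset\mathcal E$, and $\phi_k\ge0$ by the Cauchy–Schwarz inequality. An eigenvector of $M$ in $\mathcal E^\perp$ attains the value zero and may be chosen next. The error is then at least $\sqrt2$, although the input is exact.

Conversely, let the pair be regular. The stepwise objective and its minimum are continuous in $(H,\widehat M,\widehat U)$. So every limit of sample runs as $\eta\to0$ is a population run, all of whose minima are negative. By compactness, there is a $c>0$ such that $ab\le1-c$ at each step of each sample run with $\eta\le c$. Applying Lemma 1 $u$ times gives error $O(\eta)$.

(b) Until $U_k$ vanishes, the minimizers lie in $\mathcal E$. The runs therefore coincide with those on $(\Omega,\Phi)$ in $\mathbb R^u$, which proves the first claim. Also, $U_k=0$ forces $\mathrm{rank}(U)\le k$, which proves the second.

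For the third claim we count dimensions of semialgebraic sets (Bochnak, Coste and Roy (1998)). A semialgebraic map cannot increase dimension, and the dimension of its domain is at most that of its image plus the largest dimension of a fiber.

Consider pairs $(\Omega,B)$ with $\Omega>0$ of order $j$ and $B\in\mathbb R^{j\times r}$. They form a set of dimension $n_j=j(j+1)/2+jr$. Let $\mathcal B_j$ contain those for which some $j$-step run on $(\Omega,BB^T)$ has $U_k=0$ with $k<j$. This set is semialgebraic, because $e^{\phi_k}$ is a rational function. We show by induction that $\dim\mathcal B_j<n_j$, so that $\mathcal B_j$ is a null set. Pairs with $B=0$ may be ignored, and they make up all of $\mathcal B_1$.

Any other pair in $\mathcal B_j$ has a first direction $g$ such that $(\Omega_1,B_1)=(H_0^T\Omega H_0,H_0^TB)\in\mathcal B_{j-1}$. Here $H_0$ is a fixed semialgebraic choice of completion of $g$. The pair is determined by $g$, $(\Omega_1,B_1)$ and
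$$a=g^T\Omega g,\qquad z=B^Tg,\qquad x=H_0^T\Omega g .$$
Put $S_1=\Omega_1+B_1B_1^T$. By block inversion, stationarity at $g$ reads $x/a=S_1^{-1}(x+B_1z)$, that is,
$$(S_1-aI)x=aB_1z .$$
Let $\ell$ be the largest multiplicity of an eigenvalue of $S_1$. For fixed $(\Omega_1,B_1)$, the solutions $(a,z,x)$ have dimension at most $r+\ell$.

The pairs in $\mathcal B_{j-1}$ with a given $\ell$ have dimension at most $n_{j-1}-\ell$. For $\ell=1$ this is the induction hypothesis. For $\ell\ge2$ it holds because symmetric matrices with an $\ell$-fold eigenvalue have codimension $\ell(\ell+1)/2-1\ge\ell$. Adding $j-1$ dimensions for $g$ gives
$$\dim\mathcal B_j\le(j-1)+n_{j-1}+r=n_j-1 .$$

(c) This is shown at the start of Section S6. ∎

### S3. Proofs of Theorem 3 and Corollary 1

Let $R=\widehat MGV+\widehat NGW-2G$. The gradient of $F_n$ on the Grassmannian is $2R$.

**Lemma 2.** *No candidate in Step 2 of Algorithm 2 increases $F_n$. If none lowers it by more than $\xi$, then for every $T\in\mathbb R^{p\times u}$,*
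$$\{\mathrm{tr}(T^TR)\}^2\le2u(e^{\xi/2}-1)\{\mathrm{tr}(T^T\widehat MTV)+\mathrm{tr}(T^T\widehat NTW)\}.$$

*Proof.* Fix $y=y_i$, $g=Gy$ and $C=C_y$. The range of $C$ is $\mathrm{span}(G_y)^\perp$, which contains $g$. By (S2), $Ry=(C-2I)g$ and $g^TCg=2$.

Put $q=g^TC^+g$. The Cauchy–Schwarz inequality gives $1/2\le q\le\|C^+g\|$. The candidate direction therefore has $w^TCw=q/\|C^+g\|^2\le1/q$. By (3.1), (3.2) and the arithmetic-geometric mean inequality,
$$F_n(G_y,w)-F_n(G)\le2\log(w^TCw/2)\le-2\log(2q)\le0 .$$
The hypothesis thus gives $2q\le e^{\xi/2}$, so
$$(Ry)^TC^+(Ry)=4q-2\le2(e^{\xi/2}-1).$$
Since $Ry$ lies in the range of $C$ and $K_{|H}\le K$, every $z\in\mathbb R^p$ satisfies
$$(z^TRy)^2\le2(e^{\xi/2}-1)\{(y^TVy)\,z^T\widehat Mz+(y^TWy)\,z^T\widehat Nz\}.$$
Write $T=\sum_iz_iy_i^T$, so that $\mathrm{tr}(T^TR)=\sum_iz_i^TRy_i$, and apply the Cauchy–Schwarz inequality to this sum. The terms in braces add up to the two traces, because the $y_i$ are orthogonal for $V$ and $W$. ∎

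**Proof of Theorem 3.** The number of sweeps follows from $|F_n|\le u\log\widehat\kappa$. We prove (3.4) for any $G$ at which a sweep gains at most $\xi$. This covers exchange-stable $G$, with $h=\xi=0$.

*Every deletion is costly.* Let $\beta_*$ be the minimum of (3.2). The deletion in Step 1 raises $F_n$ by at most $\beta_*+h$. By (S1), the addition then lowers it by at least $\gamma-2\varepsilon-h$. The net gain is at most $\xi$, so $\beta_*\ge\beta$. Consequently
$$\mu\,x^TVx+\mu^{-1}x^TWx\ge2e^{\beta/2}\|x\|^2\qquad(\mu>0,\ x\in\mathbb R^u). \tag{S4}$$

*The part outside the envelope.* Put $T=Q_\Gamma G$ and $\omega=\mathrm{err}(G)$, so that $\omega^2=2\|T\|_F^2$. We may assume $\omega>0$. Let
$$s_1^2=\mathrm{tr}(T^TMTV),\qquad s_2^2=\mathrm{tr}(T^TNTW),\qquad s^2=s_1^2+s_2^2 .$$
Write $T=\sum_jv_jx_j^T$, where the $v_j$ form an orthonormal basis of $\mathcal E^\perp$ with $Mv_j=\mu_jv_j$. Then $Nv_j=\mu_j^{-1}v_j$, and (S4) gives $s^2\ge e^{\beta/2}\omega^2$. Since $Q_\Gamma$ commutes with $M$ and $N$,
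$$s^2-\omega^2=\mathrm{tr}(T^TR)-\mathrm{tr}\{T^T(\widehat M-M)GV\}-\mathrm{tr}\{T^T(\widehat N-N)GW\}. \tag{S5}$$

*The perturbation terms.* The matrix $Z=M^{-1/2}\widehat M^{1/2}$ has singular values in $[e^{-\varepsilon/2},e^{\varepsilon/2}]$. Hence
$$E:=M^{-1/2}(\widehat M-M)\widehat M^{-1/2}=Z-Z^{-T}$$
has norm at most $2\sinh(\varepsilon/2)$. The second trace in (S5) is the inner product of $M^{1/2}TV^{1/2}$ and $E\widehat M^{1/2}GV^{1/2}$. The first factor has rank at most $m$, so its nuclear norm is at most $\sqrt m\,s_1$. The matrix $\widehat M^{1/2}GV^{1/2}$ is semi-orthogonal. The trace is thus at most $2\sqrt m\sinh(\varepsilon/2)s_1$ in absolute value. The third trace is bounded in the same way, with $s_2$.

By Lemma 2, (3.3) and $s_1+s_2\le\sqrt2s$,
$$s-\omega^2/s\le2\sqrt{2m}\sinh(\varepsilon/2)+\{2ue^\varepsilon(e^{\xi/2}-1)\}^{1/2}.$$
The left side increases with $s$, and $s\ge e^{\beta/4}\omega$. It is therefore at least $2\omega\sinh(\beta/4)$, which gives (3.4). ∎

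**Proof of Corollary 1.** In the chart $X\mapsto\mathrm{span}(\Gamma+\Gamma_0X)$,
$$F=F(\Gamma)+\mathrm{tr}\big[X^T\{\Omega_0X\Omega^{-1}+\Omega_0^{-1}X(\Omega+\Phi)-2X\}\big]+O(\|X\|^4).$$
As in (S4), the quadratic term is at least $2(e^{\delta/2}-1)\|X\|_F^2$. Also, $F_n\to F$ in probability together with its first two derivatives, uniformly near $X=0$. So, with probability tending to one, $F_n$ is strongly convex on a fixed ball about $X=0$, with a fixed modulus. We work on this event, with $\varepsilon$ and $h$ small.

An exchange-stable subspace lies inside the ball by Theorem 3, and it is stationary by Lemma 2. It is therefore unique and equals the FG estimator $G_*$.

Let $\Delta\ge0$ be the gain of a sweep from $G$. If $\Delta$ is below a small constant, (3.4) places $G$ in the ball, and Lemma 2 with $T=R$ gives $\|R\|_F^2=O(\Delta)$. Strong convexity then gives
$$\|P_G-P_{G_*}\|_F^2+F_n(G)-F_n(G_*)\le C\Delta .$$
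For larger $\Delta$ the same holds after increasing $C$, since the left side is bounded. Each accepted sweep thus multiplies $F_n(G)-F_n(G_*)$ by at most $1-1/C$. The algorithm stops after $O(\log\xi^{-1})$ sweeps, at distance $O(\sqrt\xi)$ from $G_*$. ∎

### S4. Proofs of Propositions 2 and 3

**Proof of Proposition 2.** By the Cauchy–Schwarz inequality, $\delta\ge0$. Equality would require an eigenvector $y$ of $\Omega$ with $\Phi y=0$. Removing $\Gamma y$ would then contradict the minimality of $\mathcal E$. So $\delta>0$.

By (3.2), the cheapest deletion from $\Gamma$ costs $\delta$. No subsequent addition gains more, since $\Gamma$ minimizes $F$. Hence $\gamma\le\delta$.

The lower bound integrates a resolvent inequality, in the spirit of Kato (1966). Fix $H$ with fewer than $u$ columns. Let $\alpha>0$ be any upper bound for $F(H)-F(H,w)$ over unit $w\perp H$, and put $\theta=e^{-\alpha/2}$. Let $K=(H_0^TM^{-1}H_0)^{-1}$ and $D=H_0^TSH_0$, so that $K\le D\le\kappa K$. By (3.1),
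$$K/t+tD^{-1}\ge2\theta I\qquad(t>0).$$
Apply $z-1\le\kappa(1-1/z)$, valid for $1\le z\le\kappa$, to $K^{-1/2}DK^{-1/2}$. This gives $D-K\le\kappa(K-KD^{-1}K)$. With $X=K/t$, the two inequalities combine to give
$$(D-K)/t\le\kappa X^2(X+X^{-1}-2\theta I).$$
Put $L_t=tM^{-1}+S/t-2I\ge0$. Then
$$H_0^TL_tH_0=X+X^{-1}-2I+(D-K)/t\le\chi(X),$$
where $\chi(x)=\kappa(1+x^2)(x+x^{-1}-2\theta)$.

The matrix $L_t$ commutes with $P_\Gamma$. Its block $J_t=\Gamma^TL_t\Gamma$ is at least $2(e^{\delta/2}-1)I\ge\delta I$. It is also at least $t\Omega^{-1}+\Omega/t-2I\ge\log^2(\Omega/t)$. Hence
$$J_t^{-1}\le2\{\delta I+\log^2(\Omega/t)\}^{-1}.$$

By counting dimensions, there are unit vectors $y$ and $v$ with $\Gamma y=H_0v$. For any $z$,
$$(v^Tz)^2=(y^T\Gamma^TH_0z)^2\le(y^TJ_t^{-1}y)\,z^TH_0^TL_tH_0z\le(y^TJ_t^{-1}y)\,z^T\chi(X)z .$$
Taking $z=\chi(X)^{-1}v$ gives $v^T\chi(K/t)^{-1}v\le y^TJ_t^{-1}y$. Integrate both sides over $t>0$ against $dt/t$. The right side gives at most $2\pi/\sqrt\delta$. The left side gives
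$$\frac1\kappa\int_0^\infty\frac{dx}{(1+x^2)(x^2-2\theta x+1)}=\frac1{2\kappa}\int_0^\infty\frac{dx}{x^2-2\theta x+1}\ge\frac{\pi}{4\kappa\sqrt{1-\theta^2}},$$
where the equality follows by averaging with the substitution $x\mapsto1/x$. Since $1-\theta^2\le\alpha$, we obtain $\alpha\ge\delta/(64\kappa^2)$. ∎

**Proof of Proposition 3.** For a projection $P$ of rank $u$, put $S_P=\exp(\gamma_0P/2)$, $M_P=S_P^{-1}$ and $U_P=S_P-M_P$. The envelope is the range of $P$. Any $H$ with fewer than $u$ columns is orthogonal to a unit $w$ in this range, and adding $w$ gains at least $\gamma_0$. So $\gamma\ge\gamma_0$.

Take $P$ and $P'$ with $m$ principal angles equal to $\vartheta$ and the others zero, where $\sin\vartheta=\sinh\varepsilon/\sinh(\gamma_0/4)$. On each of the $m$ principal planes, $S_P^{-1}S_{P'}$ has determinant 1 and trace
$$2+4\sin^2\vartheta\,\sinh^2(\gamma_0/4)=2\cosh2\varepsilon .$$
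Its eigenvalues are therefore $e^{\pm2\varepsilon}$ on these planes and 1 elsewhere.

Let $\widehat S=S_P^{1/2}(S_P^{-1/2}S_{P'}S_P^{-1/2})^{1/2}S_P^{1/2}$ be the geometric mean, and let $\widehat M=\widehat S^{-1}$. The geometric mean is symmetric and monotone in its arguments (Bhatia (2007, Chapter 4)). Hence (3.3) holds for both pairs, and $\widehat S\ge I$, so that $\widehat U=\widehat S-\widehat M\ge0$. For one of the two pairs, the error is at least $\|P-P'\|_F/2=\sqrt{2m}\,\sin\vartheta/2$. ∎

### S5. Proof of Theorem 4

Let $Y=\widehat M^{-1/2}\widehat U\widehat M^{-1/2}$ and $Z=I-(I+Y)^{-1}$, so that $Z\ge Y/\rho$. The columns of $A_0$ are eigenvectors of $\widehat M$. Therefore $F_n(A_0)=\log|I-A_0^TZA_0|$ and $f_i=\log(1-v_i^TZv_i)$. Either rule in (2.1) thus gives $\mathrm{tr}(A_0^TZA_0)\le\tau$, and so
$$\|Y^{1/2}Q_A\|\le\sqrt{\rho\tau}. \tag{S6}$$

(a) Put $\eta'=\eta+\sqrt\tau$, and suppose it is small. Since $P_A$ commutes with $\widehat M$, we have $MP_A-P_AM=O(\eta')$. By (S6), $Q_AU=O(\eta')$. Hence $Q_AM^jU=O(\eta')$ for $0\le j<p$. The columns of the matrices $M^jU$ span $\mathcal E$, so $Q_AP_\Gamma=O(\eta')$.

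Let $Q_i$ be the eigenprojections of $M$ restricted to $\mathcal E^\perp$, with distinct eigenvalues $\mu_i$. From
$$(\mu_i-\mu_j)Q_iP_AQ_j=Q_i(MP_A-P_AM)Q_j$$
we obtain $P_A=P_\Gamma+\sum_iQ_iP_AQ_i+O(\eta')$. Round the eigenvalues of this block diagonal approximation to 0 or 1. The result is a projection within $O(\eta')$ of $P_A$. Its range has a semi-orthogonal basis $A_*=(\Gamma,\Gamma_1)$, where $\Gamma_1$ consists of eigenvectors of $M$ in $\mathcal E^\perp$.

Multiplying $A$ by the orthogonal polar factor of $A^TA_*$ gives a basis $\widetilde A=A_*+O(\eta')$ of $\mathrm{span}(A)$. By equivariance we may use $\widetilde A$ in place of $A$. The reduced input is then within $O(\eta')=O_p(n^{-1/2})$ of one of the finitely many pairs $(\Omega\oplus\Lambda,\Phi\oplus0)$.

Fix one such pair. Consider the input that equals the reduced input when this pair occurs, and equals the pair itself otherwise. It is $\sqrt n$-consistent, so the final algorithm recovers the span of the first $u$ coordinates with error $O_p(n^{-1/2})$. Take the union over the finitely many pairs and multiply by $\widetilde A$.

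(b) Put $\widetilde U=P_A\widehat UP_A$. By (S6), the norms $\{x^T(I+Y)x\}^{1/2}$ and $\{x^T(I+P_AYP_A)x\}^{1/2}$ differ by at most $\sqrt{\rho\tau}\,\|x\|$. Both are at least $\|x\|$, so each is at most $1+\sqrt{\rho\tau}$ times the other. Hence the input $(\widehat M,\widetilde U)$ satisfies (3.3) with $\varepsilon'$.

Take $H$ in $\mathrm{span}(A)$ with fewer than $u$ columns, and apply Proposition 1 to the addition problem for this input. The matrix in that proposition is block diagonal with respect to $\mathrm{span}(A)$ and $\mathrm{span}(A_0)$. Its second block is at least $I$, because $\widetilde UA_0=0$. By (S1), the minimum of $\psi_H$ is negative, so it is attained in $\mathrm{span}(A)$.

If $d<u$, the choice $H=A$ gives a contradiction, so $d\ge u$. Moreover, an addition that is optimal to within $h$ in $\mathrm{span}(A)$ is optimal to within $h$ in $\mathbb R^p$. The deletions and Step 2 are unchanged by the embedding. The reduced computation is therefore an execution of Algorithm 2 on $(\widehat M,\widetilde U)$, and Theorem 3 applies.

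(c) Let $M=I_2$, $\widehat U=U=e_1e_1^T$ and $\widehat M=I_2+n^{-1/2}vv^T$. Here $v=(\cos\vartheta,\sin\vartheta)^T$ and $\sin^2\vartheta=\min(\tau_n,1/4)$. Put $b=1+e_1^T\widehat M^{-1}e_1\ge3/2$. The scores of $v_\perp$ and $v$ are, respectively,
$$\log\Big(1-\frac{\sin^2\vartheta}{b}\Big),\qquad \log\Big(1-\frac{\cos^2\vartheta}{(1+n^{-1/2})b}\Big).$$
The first is the larger, and it exceeds $-\sin^2\vartheta\ge-\tau_n$. So $v_\perp$ is discarded, and any estimate inside $\mathrm{span}(v)$ has error at least $\sin\vartheta$. This is not $O(n^{-1/2})$. For fixed $d=1$, take $\sin^2\vartheta=1/4$. ∎

### S6. Proof of Proposition 4

By Section S2, the first population direction lies in $\mathcal E$. For $g=(\cos t,\sin t,0)^T$,
$$13\,e^{F(g)}=4+\sin^2t\,(10+5\sin2t-4\cos^2t)\ge4+\sin^2t .$$
So $\pm e_1$ are the only minimizers and $U_1=0$. This proves Theorem 1(c).

*The first sample direction.* Write $g\propto(1,\theta_2,\theta_3)^T$. The population objective is
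$$\log(4/13)+\tfrac32\theta_2^2+\tfrac{13}8\theta_3^2+O(\|\theta\|^3).$$
Here $\widehat U=\{5+o_p(1)\}e_1e_1^T$. Let $x=(\widehat M_{21},\widehat M_{31})^T$, and let $\widehat M_*$ be the lower right $2\times2$ block of $\widehat M$. The sample gradient at $\theta=0$ is $2q$, where $q=x/\widehat M_{11}-\widehat M_*^{-1}x$. With $E=\widehat M-M$,
$$q=\big((E_{22}-E_{11})/4,\ (2E_{13}+E_{23})/8\big)^T+O_p(n^{-1}).$$
Since $n\,\mathrm{cov}(E_{ij},E_{kl})=M_{ik}M_{jl}+M_{il}M_{jk}$, the limit of $\sqrt n\,q$ is $N\{0,\mathrm{diag}(3/4,7/8)\}$. The population minimizer is unique and nondegenerate. Hence the sample minimizer is $\widehat\theta=-\mathrm{diag}(2/3,8/13)\,q+o_p(n^{-1/2})$, and
$$\sqrt n\,\widehat\theta\to N\{0,\mathrm{diag}(1/3,\,56/169)\}\quad\text{in distribution}.$$

*The second sample direction.* Choose $H_0\to(e_2,e_3)$ so that $\Lambda=H_0^T\widehat MH_0$ is diagonal. Then $\Lambda\to\mathrm{diag}(2,4)$ and $H_0^Te_1=-\widehat\theta+o_p(n^{-1/2})$. Uniformly in unit $w$, the sample objective is
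$$\log\{(w^T\Lambda w)(w^T\Lambda^{-1}w)\}-\frac{5(w^T\Lambda^{-1}\widehat\theta)^2}{w^T\Lambda^{-1}w}+o_p(n^{-1}).$$
The first term is nonnegative and vanishes only on the two axes, so the minimizer approaches an axis. The minimum values near the axes are $-5\widehat\theta_2^2/2$ and $-5\widehat\theta_3^2/4$, up to $o_p(n^{-1})$. The error tends to $0$ when the first is smaller and to $\sqrt2$ when the second is smaller. For independent standard normal $Z_2$ and $Z_3$, the second case has limiting probability
$$\Pr\Big(\frac{14}{169}Z_3^2>\frac16Z_2^2\Big)=\frac2\pi\arctan\frac{\sqrt{84}}{13}.\qquad∎$$
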